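# THE WORST-CASE SIZE OF THE SMALLEST CONVEX DOMINATING SET IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear regression problem with $n$ parameters and $m$ observations, the smallest convex dominating set is the convex hull of the fits determined by $n$ observations. In this note we find the worst-case size of this polytope for every fixed $n\ge2$.

For $m$ large in terms of $n$, its maximum number of vertices lies between $\frac2m\binom mn$ and $\frac{2}{m-n+1}\binom mn$. For $0\le k\le n-1$, its maximum number of $k$-dimensional faces has order $m^{(n-1)\min\{k+1,\lfloor n/2\rfloor\}}$. The upper bounds follow from standard arguments, and the contribution lies in the two constructions that match them.

**Keywords:** Dominating set, Regression, Hyperplane arrangement, Convex hull, Theta function.

## 1 Introduction

Let $n\ge2$ and $I=\{1,\dots,m\}$, and let $(a_j,y_j)\in\mathbb R^n\times\mathbb R$, $j\in I$, be observations whose vectors $a_j$ are nonzero and span $\mathbb R^n$. With $r_j(x)=|y_j-\langle a_j,x\rangle|$ and $\Phi$ componentwise nondecreasing, consider the regression problem

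$$\min_{x\in\mathbb R^n}\ \Phi(r_1(x),\dots,r_m(x)).\tag{$R_\Phi$}$$

A dominating set is a set to which the search can be restricted for all such $\Phi$ at once.

Carrizosa and Frenk [1, Theorem 2.3] showed that a dominating set for $m$ convex functions on $\mathbb R^n$ is obtained as the convex hull of dominating sets for the $\binom mn$ subfamilies of size $n$. In regression, a subfamily with independent vectors $a_j$ is dominated by the single point at which its residuals vanish, called an elemental fit. For lines in the plane they proved that the convex hull $K$ of the elemental fits is the smallest convex dominating set [1, Lemma 3.1], and the same holds for every $n$.

The set $K$ therefore cannot be made smaller, but one may hope for a shorter description of it. This raises two questions: how many of the $\binom mn$ subproblems are needed to generate $K$, and how many linear inequalities are needed to define it?

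We answer both asymptotically. Let $F_k(m,n)$ be the largest possible number of $k$-dimensional faces of $K$. Theorem 3.1 shows that

$$\frac2m\binom mn\ \le\ F_0(m,n)\ \le\ \frac{2}{m-n+1}\binom mn\qquad\text{for } m\ge m_0(n).$$

Thus, in every fixed dimension, the worst-case proportion of indispensable subproblems is asymptotic to $2/m$. Theorem 4.1 shows that, for fixed $n$,

$$F_k(m,n)=\Theta\big(m^{(n-1)\min\{k+1,\lfloor n/2\rfloor\}}\big),\qquad 0\le k\le n-1 .$$

In particular, the exponent for facets is quadratic in $n$. With four parameters $K$ may require of the order of $m^6$ inequalities, although there are fewer than $m^4$ elemental fits.

Geometrically, $K$ is the convex hull of the vertices of an arrangement of $m$ hyperplanes. For $n=2$, Atallah [2] and Ching and Lee [3] showed that it has $O(m)$ vertices, and Devroye and Toussaint [4] studied it for random lines. The union of the bounded cells of an arrangement, which is usually not convex, has also been studied (see e.g. [5]). For $n\ge3$ we have found no earlier determination of the worst-case size of $K$, even in order of magnitude.

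In what follows $\mathrm{conv}(A)$ is the convex hull of $A$, the letter $J$ denotes a set with $n$ elements, and implied constants depend only on $n$.

## 2 Dominance

We begin with the definitions.

**DEFINITION 2.1** *A set $D\subset\mathbb R^n$ is dominating if for every $x\in\mathbb R^n$ some $x'\in D$ satisfies $r_j(x')\le r_j(x)$ for all $j\in I$.*

**DEFINITION 2.2** *A set $J\subset I$ is a basis if the vectors $a_j$, $j\in J$, are linearly independent. Its elemental fit $x_J$ is the solution of $\langle a_j,x\rangle=y_j$, $j\in J$. We put $K=\mathrm{conv}(\{x_J: J\text{ a basis}\})$.*

The next lemma is the $n$-dimensional form of [1, Lemma 3.1]. For least squares solutions, membership in $K$ was shown in [6].

**LEMMA 2.1** *The set $K$ is dominating, and every convex dominating set contains it.*

PROOF. By [1, Theorem 2.4], a compact convex set is dominating for finitely many finite-valued convex functions if it contains a minimizer of each of their combinations with positive weights. Such a combination of the $r_j$ is coercive, and it is affine on each closed cell of the arrangement of the hyperplanes $\{r_j=0\}$. These cells contain no lines, so the minimum is attained at a vertex of a cell, which is an elemental fit.

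Conversely, $x_J$ is the only common zero of the $r_j$, $j\in J$. Hence it belongs to every dominating set. □

**REMARK 2.1** The set $K$ depends only on the hyperplanes $\{r_j=0\}$. We may therefore give an instance as a system of $m$ affine equations on any $n$-dimensional affine space. Requiring an intercept is no restriction either. Choose $e$ with $\langle a_j,e\rangle\ne0$ for all $j$, take it as the last coordinate vector, and divide the $j$th equation by $\langle a_j,e\rangle$.

The upper bound for vertices extends the planar observation that only the outermost intersection points on a line can be extreme.

**LEMMA 2.2** *For $m\ge n$ and $0\le k\le n-1$,*

$$F_0(m,n)\le\frac2n\binom m{n-1}=\frac{2}{m-n+1}\binom mn,\qquad F_k(m,n)=O\big(m^{(n-1)\min\{k+1,\lfloor n/2\rfloor\}}\big).$$

PROOF. Let $K$ have $v$ vertices. Any $n-1$ independent equations define a line, and a line contains at most two vertices of $K$. Each vertex $x_J$ lies on the $n$ lines obtained by deleting one element of $J$. Hence $nv\le2\binom m{n-1}$.

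A $k$-dimensional face is determined by $k+1$ affinely independent vertices, so there are at most $v^{k+1}$ such faces. By the upper bound theorem [7], a polytope in $\mathbb R^n$ with $v$ vertices has $O(v^{\lfloor n/2\rfloor})$ faces in total. □

For the first lower bound we will place many fits on supporting hyperplanes and then perturb them. The following lemma tells us when they all become vertices.

**LEMMA 2.3** *Let $v_J,u_J\in\mathbb R^n$ be given for $J$ in a finite index set. Let $L$ be an affine function with linear part $L_0$ such that $L(v_J)\ge0$ for all $J$, and put $S=\{J:L(v_J)=0\}$. Suppose that the points $v_J$, $J\in S$, are distinct and that*

$$L_0(u_J)=g(v_J)\qquad(J\in S),$$

*where $g$ is strictly convex on $C=\mathrm{conv}(\{v_J:J\in S\})$ and differentiable near $C$. Then, for all small $\varepsilon>0$, each point $v_J+\varepsilon u_J$ with $J\in S$ is a vertex of the convex hull of all the points $v_{J'}+\varepsilon u_{J'}$.*

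PROOF. Fix $J\in S$ and let $h$ be the affine function tangent to $g$ at $v_J$. For every $J'$,

$$(L-\varepsilon h)(v_{J'}+\varepsilon u_{J'})=L(v_{J'})+\varepsilon\big(L_0(u_{J'})-h(v_{J'})\big)+o(\varepsilon).$$

If $J'\notin S$, the constant term is positive. If $J'\in S\setminus\{J\}$, it is zero, and the coefficient of $\varepsilon$ is $g(v_{J'})-h(v_{J'})>0$. If $J'=J$, both vanish. So for small $\varepsilon$ the affine function $L-\varepsilon h$ has its unique minimum over these points at $v_J+\varepsilon u_J$. □

## 3 A lower bound for the number of vertices

To come close to Lemma 2.2, almost every line of the arrangement must contain two vertices of $K$. We take the equations from a coset of a finite subgroup of an elliptic normal curve. Such cosets are a classical source of extremal incidence configurations (see Lin and Swanepoel [8]). The use of two adjacent values of a sum is borrowed from the line arrangements with many triangles of Füredi and Palásti [9].

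These ideas give the right count, but we also need convex position. For this we use a curve with two real components. The equations come from one of them, and the perturbation has its poles on the other.

Let $i$ be the imaginary unit and $\Lambda=\mathbb Z+i\mathbb Z$. Let $\vartheta(z)=\theta_1(\pi z\mid i)$ and $\psi(z)=\theta_4(\pi z\mid i)$ be the Jacobi theta functions. We use the following standard facts [10, Chapters XX and XXI].

- Both functions are entire and real on $\mathbb R$, with $\vartheta$ odd and $\psi$ even. Their zeros are simple and form the sets $\Lambda$ and $\Lambda+i/2$, respectively.
- We have $\psi>0$ on $\mathbb R$, $\vartheta>0$ on $(0,1)$, and $\vartheta'(0)>0$.
- With $\nu(z)=-e^{\pi-2\pi iz}$ and $\mu(z)=ie^{\pi/4-\pi iz}$,
$$\begin{aligned}\vartheta(z+1)&=-\vartheta(z),&\vartheta(z+i)&=\nu(z)\vartheta(z),&\vartheta(z+i/2)&=\mu(z)\psi(z),\\ \psi(z+1)&=\psi(z),&\psi(z+i)&=\nu(z)\psi(z),&\psi(z+i/2)&=\mu(z)\vartheta(z).\end{aligned}$$
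- Modulo $\Lambda$, a nonzero elliptic (that is, meromorphic and $\Lambda$-periodic) function has as many zeros as poles, and its residues add up to zero. If it has at most one pole, counted with multiplicity, it is constant.

Let $m\ge n+1$ and $\delta=1/(2m)$. For an integer $b$ put

$$t_j=\frac jm+\frac{(2b+1)\delta}{n}\quad(j\in I),\qquad \sigma_J=\sum_{j\in J}t_j\quad(J\subset I).$$

The $t_j$ are distinct modulo 1, and every $\sigma_J$ is an odd multiple of $\delta$. For $s=\pm\delta$ let $S_s=\{J:\sigma_J+s\in\mathbb Z\}$. A set $J$ belongs to $S_\delta\cup S_{-\delta}$ exactly when $b+\sum_{j\in J}j$ is congruent to $0$ or $-1$ modulo $m$. Averaging over $b=0,\dots,m-1$, we can fix $b$ so that

$$|S_\delta\cup S_{-\delta}|\ge\frac2m\binom mn.\tag{1}$$

Call a meromorphic function $f$ *admissible* if

$$f(z+1)=(-1)^nf(z),\qquad f(z+i)=\nu(z)^{n+1}f(z),$$

and write $f^*(z)=f(z+i/2)/\mu(z)^{n+1}$. A quotient of admissible functions is elliptic. Let $W$ be the real vector space of admissible entire functions that are real on $\mathbb R$. By the transformation rules, $W$ contains

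$$P_J(z)=\psi(z+\sigma_J)\prod_{j\in J}\vartheta(z-t_j),\qquad\text{and}\qquad P_J^*(z)=\vartheta(z+\sigma_J)\prod_{j\in J}\psi(z-t_j).$$

Since $\sigma_J\notin\mathbb Z$, we have $P_J^*(0)\ne0$.

**LEMMA 3.1** *For $f\in W$ the function $f^*$ is real on $\mathbb R$, and $X=\{f\in W:f^*(0)=1\}$ is an affine space of dimension $n$. For every $J$, exactly one $f\in X$ takes prescribed real values at the points $t_j$, $j\in J$.*

PROOF. If $f\in W$ vanishes at $t_j$ for all $j\in J$, then $f/P_J$ is elliptic with at most one simple pole modulo $\Lambda$. Hence $f$ is a multiple of $P_J$.

Moreover, $P_J(t_l)\ne0$ for $l\notin J$. It follows that evaluation at $t_1,\dots,t_{n+1}$ is injective on $W$. It maps the $P_J$ with $J\subset\{1,\dots,n+1\}$ to nonzero multiples of the $n+1$ unit vectors, so these $P_J$ form a basis of $W$. This gives the first two claims.

For the last claim, a solution of the homogeneous system is a multiple of $P_J$ with $f^*(0)=0$, and is therefore zero. □

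We now define the instance. Let $w_k=k/(n+1)$ for $k=1,\dots,n$, and put

$$B(z)=\sum_{k=1}^n c_k\,\frac{\vartheta(z)^n\,\psi(z-w_k/2)^2}{\psi(z-w_k)},\qquad c_k=\frac{\vartheta'(0)}{\psi(w_k)^n\,\vartheta(w_k/2)^2}.$$

The function $B$ is admissible, and it is real and finite on $\mathbb R$. Furthermore,

$$B^*(z)=\sum_{k=1}^n c_k\,\frac{\psi(z)^n\,\vartheta(z-w_k/2)^2}{\vartheta(z-w_k)}.$$

Thus the poles of $B^*$ modulo $\Lambda$ are $w_1,\dots,w_n$. They are simple, and the residue at each $w_k$ is 1.

For $\varepsilon>0$ consider the $m$ equations

$$f(t_j)=\varepsilon B(t_j)\quad(j\in I)\tag{2}$$

in the unknown $f\in X$. By Lemma 3.1 every $J$ is a basis. Its elemental fit is $v_J+\varepsilon u_J$, where $v_J=P_J/P_J^*(0)$ and $u_J\in W$ is determined by

$$u_J^*(0)=0,\qquad u_J(t_j)=B(t_j)\quad(j\in J).$$

The $v_J$ are distinct, since they have different real zeros.

**LEMMA 3.2** *Let $s=\pm\delta$. Then $v_J^*(s)\ge0$ for all $J$, with equality exactly for $J\in S_s$. Moreover,*

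$$u_J^*(s)=B^*(s)+\sum_{k=1}^n\frac{(v_J^*)'(s)}{v_J^*(w_k)}\qquad(J\in S_s).\tag{3}$$

PROOF. The real zeros of $v_J^*$ form the set $-\sigma_J+\mathbb Z$, which consists of odd multiples of $\delta$. None of them lies in $(-\delta,\delta)$, and $v_J^*(0)=1$. This proves the first claim.

Let $J\in S_s$. The elliptic function $E=(u_J-B)/v_J$ has no pole at $t_j$ for $j\in J$, because its numerator vanishes there. Hence

$$E(z+i/2)=\frac{u_J^*(z)-B^*(z)}{v_J^*(z)}$$

can have poles modulo $\Lambda$ only at $s,w_1,\dots,w_n$. These points are distinct modulo $\Lambda$, and the poles are at most simple. The residues are $(u_J^*(s)-B^*(s))/(v_J^*)'(s)$ at $s$ and $-1/v_J^*(w_k)$ at $w_k$. Their sum is zero, which is (3). □

We must show that the right side of (3) is a strictly convex function of $v_J$. This will follow from a compactness estimate, in which $\|p\|=\max_k|p(w_k)|$.

**LEMMA 3.3** *For every $\eta>0$ there is $s_0=s_0(n,\eta)>0$ with the following property. If $s\in(-s_0,s_0)$ and $p\not\equiv0$ is an entire function satisfying*

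$$p(0)=0,\qquad p(z+1)=p(z),\qquad p(z+i)=e^{-2\pi is}\nu(z)^np(z),\tag{4}$$

*then $|p(s)|<\eta\|p\|$.*

PROOF. Otherwise there are $s_l\to0$ and corresponding functions $p_l$ with $\eta\|p_l\|\le|p_l(s_l)|$. Scale $p_l$ to have maximum modulus 1 on the square $[0,1]+i[0,1]$. By (4) the sequence is bounded on compact sets. By Montel's theorem a subsequence converges locally uniformly to some $p\not\equiv0$, which satisfies (4) with $s=0$.

Along this subsequence $p_l(s_l)\to p(0)=0$, so $p$ vanishes at $0,w_1,\dots,w_n$. The nonzero elliptic function $p/\psi^n$ then has at least $n+1$ zeros and at most $n$ poles modulo $\Lambda$, a contradiction. □

We can now prove the first main result.

**THEOREM 3.1** *For every $n\ge2$ there is $m_0(n)$ such that, for all $m\ge m_0(n)$,*

$$\frac2m\binom mn\le F_0(m,n)\le\frac{2}{m-n+1}\binom mn .$$

*The lower bound holds for instances in which every $J$ is a basis and all elemental fits are distinct.*

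PROOF. The upper bound is in Lemma 2.2. For the lower bound, fix $s=\pm\delta$ with $S_s\ne\emptyset$. We apply Lemma 2.3 on $X$ with

$$L(f)=f^*(s),\qquad g(f)=B^*(s)+\sum_{k=1}^n\frac{(f^*)'(s)}{f^*(w_k)}.$$

By Lemma 3.2, it remains to check that $g$ is differentiable near $C=\mathrm{conv}(\{v_J:J\in S_s\})$ and strictly convex on $C$.

For $J\in S_s$ we have

$$v_J^*(z)=\frac{\vartheta(z-s)}{\vartheta(-s)}\,q_J(z),\qquad q_J(z)=\prod_{j\in J}\frac{\psi(z-t_j)}{\psi(t_j)}.$$

So the relation $f^*(z)=\vartheta(z-s)q(z)/\vartheta(-s)$ is an affine bijection between $C$ and $C'=\mathrm{conv}(\{q_J:J\in S_s\})$. In terms of $q$,

$$g(f)=B^*(s)+\sum_{k=1}^n\rho_k\frac{q(s)}{q(w_k)},\qquad \rho_k=\frac{\vartheta'(0)}{\vartheta(w_k-s)} .$$

Since $\psi$ is positive and periodic on $\mathbb R$, and $|s|\le1/(2n+2)$, there is $\Gamma\ge1$ depending only on $n$ such that

$$\Gamma^{-1}\le\rho_k\le\Gamma,\qquad \Gamma^{-1}\le q(t)\le\Gamma\quad(q\in C',\ t\in\mathbb R).$$

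In particular $f^*(w_k)\neq0$ on $C$, so $g$ is differentiable near $C$.

Let $p$ be the difference of two distinct elements of $C'$. It satisfies (4), because $q_J(0)=1$ and $e^{2\pi i\sigma_J}=e^{-2\pi is}$ for $J\in S_s$. At any $q\in C'$, the second derivative of $g$ in the direction $p$ is

$$2\sum_{k=1}^n\rho_k\left(\frac{q(s)\,p(w_k)^2}{q(w_k)^3}-\frac{p(s)\,p(w_k)}{q(w_k)^2}\right)\ \ge\ 2\|p\|\left(\Gamma^{-5}\|p\|-n\Gamma^3|p(s)|\right).$$

By Lemma 3.3 with $\eta=1/(n\Gamma^8)$, the right side is positive as soon as $1/(2m)<s_0(n,\eta)$. Thus $g$ is strictly convex on $C$ for $m\ge m_0(n)$.

For small $\varepsilon>0$, all elemental fits of (2) are distinct, and those with $J\in S_\delta\cup S_{-\delta}$ are vertices of $K$ by Lemma 2.3. The result follows from (1). □

**REMARK 3.1** In this instance $\{x_J\}$ is the smallest dominating set of the subfamily $J$. If any one of the subproblems counted in (1) is omitted, the convex hull of the remaining fits misses $x_J$ and is no longer dominating.

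## 4 A lower bound for the number of faces

Many vertices need not give many more facets. To obtain the latter, we first produce a block of equations with of the order of $m^{n-1}$ fits whose projections to a plane lie close to a parabola. We then combine blocks in complementary planes, in such a way that the fits using several blocks become negligible.

Let $V$ be the $n$-dimensional space of real polynomials of degree at most $n$ with no term in $z^{n-1}$, and let $\ell(p)$ be the coefficient of $z^n$ in $p$. For a set $J$ of $n$ real numbers, $Q_J(z)=\prod_{t\in J}(z-t)$ belongs to $V$ exactly when the elements of $J$ add up to zero. This way of encoding zero sums underlies Erickson's "weird moment curve" [11].

Fix an integer $M\ge n$ and a transcendental number $w>M$. Let $T=\{-M,\dots,M\}$, and let $Z$ be the family of sets $J\subset T$ with sum zero. Any $n-1$ distinct positive integers not exceeding $M/(n-1)$, together with the negative of their sum, form such a set. Hence

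$$N:=|Z|\ge\binom{\lfloor M/(n-1)\rfloor}{n-1}.\tag{5}$$

The numbers $\xi_J=Q_J(w)$, $J\in Z$, are positive because $w>M$, and distinct because $w$ is transcendental.

A *block* consists of the $2M+1$ equations

$$p(t)+\varepsilon\,\frac{\ell(p)}{w-t}=t^{n-1}\qquad(t\in T)\tag{6}$$

in the unknown $p\in V$.

**LEMMA 4.1** *For every $J\subset T$ and all small $\varepsilon>0$, the equations (6) with $t\in J$ have a unique solution $p_J(\varepsilon)$, and*

$$\lim_{\varepsilon\downarrow0}\varepsilon\,p_J(\varepsilon)=\begin{cases}\xi_JQ_J,&J\in Z,\\0,&J\notin Z.\end{cases}$$

PROOF. If $J\notin Z$, no nonzero element of $V$ vanishes on $J$. The system is then nonsingular at $\varepsilon=0$, and its solution stays bounded as $\varepsilon\downarrow0$.

If $J\in Z$, every $p\in V$ can be written uniquely as $(\kappa/\varepsilon)Q_J+R$ with $\kappa\in\mathbb R$ and $\deg R\le n-2$. The equations become

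$$R(t)+\frac{\kappa}{w-t}=t^{n-1}\qquad(t\in J).$$

They say that the monic polynomial $(z-w)(z^{n-1}-R(z))+\kappa$ of degree $n$ vanishes on $J$, that is, equals $Q_J$. Division of $Q_J$ by $z-w$ shows that there is exactly one solution $(\kappa,R)$. It is independent of $\varepsilon$, and $\kappa=Q_J(w)$. Thus $\varepsilon p_J(\varepsilon)=\xi_JQ_J+\varepsilon R$. □

The linear map $p\mapsto(\ell(p),p(w))$ sends $\xi_JQ_J$ to the point $(\xi_J,\xi_J^2)$ of a parabola. This leads to the second main result.

**THEOREM 4.1** *For fixed $n\ge2$ and $0\le k\le n-1$, as $m\to\infty$,*

$$F_k(m,n)=\Theta\big(m^{(n-1)\min\{k+1,\lfloor n/2\rfloor\}}\big).$$

*One sequence of instances attains these orders for all $k$ simultaneously. In particular, the maximum number of facets of $K$ has order $m^{(n-1)\lfloor n/2\rfloor}$.*

PROOF. The upper bound is in Lemma 2.2. Put $h=\lfloor n/2\rfloor$ and $d=\lceil n/2\rceil$, and let $M$ be the largest integer with $d(2M+1)\le m$. By (5), $N=\Omega(m^{n-1})$.

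Given linear isomorphisms $A_1,\dots,A_d:V\to\mathbb R^n$, form $d$ blocks in the unknown $x\in\mathbb R^n$, where the $l$th block is (6) with $p=A_l^{-1}x$. It suffices to work with these $d(2M+1)$ equations, since repeating an equation does not change $K$.

*Step 1: fits that use several blocks.* Call a set of $n$ equations *mixed* if it is not contained in one block. Call $(A_1,\dots,A_d)$ *generic* if every mixed set is nonsingular at $\varepsilon=0$. We claim that generic tuples are dense among all $d$-tuples of linear maps $V\to\mathbb R^n$.

A mixed set uses at most $n-1$ values of $t$ from each block. Evaluations at these values are linearly independent on $V$, since $V$ contains all polynomials of degree at most $n-2$. One can therefore choose linear maps $G_l:\mathbb R^n\to V$ for which the $n$ functionals $x\mapsto(G_lx)(t)$ of the mixed set are the coordinate functionals. So their determinant is a nonzero polynomial in the entries of $G_1,\dots,G_d$.

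These finitely many polynomials and the determinants of the $G_l$ are simultaneously nonzero on a dense set. Now put $A_l=G_l^{-1}$. Inversion is a homeomorphism between the spaces of isomorphisms, and isomorphisms are dense among linear maps, so the claim follows.

For a generic tuple, every set of $n$ equations is a basis when $\varepsilon>0$ is small, and the fits of mixed sets stay bounded as $\varepsilon\downarrow0$. Multiply all fits by $\varepsilon$, which does not change the face numbers of $K$. By Lemma 4.1, the scaled fit of $J\in Z$ in block $l$ tends to $\xi_JA_lQ_J$, and every other scaled fit tends to $0$.

*Step 2: the limiting configuration.* With $e_1,\dots,e_n$ the unit vectors, define

$$\pi_l(p)=\ell(p)e_{2l-1}+p(w)e_{2l}\quad(1\le l\le h),\qquad \pi_d(p)=\ell(p)e_n\quad\text{if $n$ is odd}.$$

Choose first a generic tuple close to $(\pi_1,\dots,\pi_d)$, and then a small $\varepsilon$. In this way all scaled fits can be brought arbitrarily close to the following targets:

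- $\xi_Je_{2l-1}+\xi_J^2e_{2l}$, for the fit of $J\in Z$ in block $l\le h$;
- $\xi_Je_n$, for the fit of $J\in Z$ in block $d$, if $n$ is odd;
- the origin, for all other fits.

Each nonzero target belongs to exactly one fit.

*Step 3: facets.* For each $l\le h$ choose two consecutive values $\alpha_l<\beta_l$ among the $N$ numbers $\xi_J$. Consider the linear form

$$L(x)=\sum_{l=1}^h\frac{(\alpha_l+\beta_l)x_{2l-1}-x_{2l}}{\alpha_l\beta_l},$$

to which we add $x_n/\max_J\xi_J$ if $n$ is odd. Then $L(0)=0$ and

$$L(\xi e_{2l-1}+\xi^2e_{2l})=1-\frac{(\xi-\alpha_l)(\xi-\beta_l)}{\alpha_l\beta_l}.$$

Hence $L=1$ at exactly $n$ targets: the two chosen in each of the $h$ coordinate planes and, for odd $n$, the farthest target on the last axis. These $n$ points are linearly independent, and $L<1$ at all other targets.

The property that $n$ points span a hyperplane with all the other points of a finite family strictly on one side persists under small perturbations. So, for a sufficiently good approximation in Step 2, each of the $(N-1)^h$ choices gives a facet of $K$ that is a simplex.

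*Step 4: faces of dimension $k$.* Let $c=\min\{k+1,h\}$. In each of these facets choose $k+1$ vertices, including those that correspond to $\alpha_1,\dots,\alpha_c$. They span a $k$-dimensional face of $K$. For $l\le c$, the value $\alpha_l$ can be recovered from this face as the smallest $\xi_J$ among its vertices from block $l$. Therefore $K$ has at least $(N-1)^c=\Omega(m^{(n-1)c})$ faces of dimension $k$. □

**REMARK 4.1** The examples also apply to location in $\mathbb R^n$ with compact convex demand regions, the model treated for the plane in [1, Section 4]. In any norm, the distance to $H_j=\{r_j=0\}$ is a positive multiple of $r_j$. Intersecting $H_j$ with a sufficiently large closed ball leaves this distance unchanged on $K$ and does not decrease it elsewhere. Hence $K$ is also the smallest convex dominating set for the distances to these $m$ regions.

## 5 Conclusions

For linear regression with a fixed number $n\ge2$ of parameters, we have determined how far the construction of [1] can be shortened. A fraction $2/(m-n+1)$ of its subproblems always suffices to generate the smallest convex dominating set, and for large $m$ a fraction $2/m$ may be necessary. A description by inequalities in the $n$ parameters may need of the order of $m^{(n-1)\lfloor n/2\rfloor}$ constraints, which is the most that the upper bound theorem allows. A method that needs a starting polytope with fewer constraints must, on such instances, use a strictly larger dominating set.

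The threshold $m_0(n)$ comes from a compactness argument and has not been made explicit. For $n\ge3$ we also leave open the exact value of $F_0(m,n)$ and the leading constants of $F_k(m,n)$ for $k\ge1$.
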